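# A Square-Root Law for the Memory of Separable Storage Functions in Generic Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many samples local quadratic difference forms (QdFs) must use before their sum can replace a network-wide storage function. We consider $N\ge4$ subsystems with $q$ variables each, coupled by linear time-invariant (LTI) equations of order $\ell$ with no sparsity constraint. The local terms may be indefinite. With $m<q\lfloor\sqrt N\rfloor$ free variables, every QdF on a window of $L\ge \ell(qN-m)/(q\lfloor\sqrt N\rfloor-m)$ samples is a sum of local ones, for almost every network. With $m>q\sqrt N$, every network is strictly dissipative for some network-wide supply rate that has no separable storage function on any window. For autonomous networks with $N$ a perfect square, the shortest window giving almost every stable network a separable Lyapunov function is exactly $\ell\sqrt N$. It is $\ell N$ if the local terms must be nonnegative. For autonomous networks of scalar first-order subsystems, the exact condition for every $N$ is $N<L(L+1)$. In that case a window of order $\sqrt N$ also suffices generically on a square torus, whereas a chain needs more than $N/2$ samples.

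## I. Introduction

Dissipativity theory derives properties of a large plant from those of its units by adding local storage functions [2], [3]. For linear networks with static quadratic supply rates, this amounts under mild assumptions to finding a block-diagonal storage matrix [4]. Such matrices exist for special classes of systems [5], [6], but not in general. QdFs [7], [8] enlarge the search by letting each term depend on a window of local samples, and dynamic supply rates of this kind have been used in plantwide control [9].

Yan, Bao and Huang [1] use QdFs with data measured under interconnection. Their design condition [1, Theorem 12] combines local supply rates with one network-wide storage function, all on a common window. In [1, Remark 7] they contrast two window lengths. One is the largest lag of a subsystem, on which their design is based. The other is the sum of all lags, which may be needed to model the signals of one subsystem inside the network. This suggests a question: *how long must the window be for the storage function to be local as well?*

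Two sufficient lengths follow from existing ideas. Finite-step and non-monotonic Lyapunov functions [10], [11] allow one to sum $\|w(k)\|^2$ over a window, which is a separable construction. The required length depends on the transient response and is unbounded over stable networks of a fixed size. Alternatively, one subsystem can reconstruct the entire state, which generically takes the sum of all lags. Recent work [12] reduces conservatism for two behaviors by adding a non-local coupling term. We know of no earlier sharp bound on the window of local terms.

The closest mathematical result is due to Carlini, Catalisano and Geramita [13]. They show that generic, pairwise disjoint projective subspaces impose the expected number of conditions on quadrics. This covers the separability statement of Theorem 6 for $L\le2$. It does not cover longer windows, because successive samples of a signal span a Krylov subspace, which is far from generic.

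In this paper, we show that for generic autonomous networks the answer is essentially the geometric mean of the two lengths in [1]. It does not depend on the stability margin, and it cannot be attained with nonnegative local terms. We also locate the number of free variables at which locality breaks down, and study the effect of sparsity. The results concern the analysis of a given behavior, such as a closed loop.

Section II formulates the problem. Section III treats general supply rates, Section IV stability, and Section V sparse networks. Section VI concludes, and the main proofs are in the Appendix.

**Notation.** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices with the trace inner product, and $e_j$ is a unit vector. The time axis is $\{1,2,\dots\}$, $\sigma$ is the forward shift, and $\hat w_L=\operatorname{col}(w(1),\dots,w(L))$. The set of all $\hat w_L$ with $w\in\mathfrak B$ is $\mathfrak B_{|L}$. The input cardinality, state cardinality and lag are $\mathtt m(\mathfrak B)$, $\mathtt n(\mathfrak B)$ and $\mathtt L(\mathfrak B)$. "Almost every" refers to Lebesgue measure on the coefficients, and "stable" means asymptotically stable.

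## II. Preliminaries and Problem Formulation

### A. Interconnected Behaviors

As in [1], subsystems $\mathfrak B^i$ and a network interconnection $\Pi(\sigma)w=0$ define

$$\mathfrak B=(\mathfrak B^1\times\dots\times\mathfrak B^N)\cap\ker\Pi(\sigma),\qquad w=\operatorname{col}(w^1,\dots,w^N).$$

Our question depends only on $\mathfrak B$ and the partition of $w$. We therefore work with the normal form

$$R(\sigma)w=(R_0+R_1\sigma+\dots+R_\ell\sigma^\ell)w=0,\qquad w^i(k)\in\mathbb R^q, \tag{1}$$

where $\ell\ge1$ and $R_\ell\in\mathbb R^{p\times qN}$ has full row rank $p\ge1$. Denote the set of such $R$ by $\mathcal R$, and put

$$m=qN-p,\qquad n=p\ell .$$

These are the numbers of free variables and of states. We always take $L\ge\ell$ for (1). A window then satisfies $p(L-\ell)$ independent equations, and every solution of them extends forward in time. Hence $\dim\mathfrak B_{|L}=mL+n$.

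The normal form also covers prescribed subsystems joined by a generic network.

**Lemma 1.** *Suppose $\mathfrak B^i=\{M^i(\sigma)v^i\}$, where $M^i$ has $q$ columns and degree $\nu$, $\mathtt m(\mathfrak B^i)=q$ and $\mathtt n(\mathfrak B^i)=q\nu$. Let $\Pi$ range over the matrices with $p$ rows and degree at most $\kappa$, where $\kappa+1\ge\max_i\mathtt L(\mathfrak B^i)$. Then the linear map $\Pi\mapsto R=\Pi\operatorname{diag}(M^i)$ is onto the matrices of degree at most $\kappa+\nu$. For $L\ge\kappa+1$, quadratic forms in $\hat w^i_L$ on $\mathfrak B^i$ are the same as quadratic forms in $\hat v^i_{L+\nu}$.*

*Proof:* An LTI behavior has $\dim\mathfrak B_{|L}=\mathtt m(\mathfrak B)L+\mathtt n(\mathfrak B)$ for $L\ge\mathtt L(\mathfrak B)$ [14]. The surjection $\hat v^i_{L+\nu}\mapsto\hat w^i_L\in\mathfrak B^i_{|L}$ is therefore a bijection. This gives the second claim, and its case $L=\kappa+1$ gives the first. ∎

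Thus statements about almost every $R$, or about open sets of $R$, transfer to $\Pi$ when $\ell=\kappa+\nu\ge1$. Windows of $w^i$ are then $\nu$ samples shorter than in the normal form.

### B. Dissipativity and Separable Storage Functions

A QdF with *window* $L$ is a quadratic form $V(k)$ in $w(k-L+1),\dots,w(k)$. Write $\nabla V(k)=V(k)-V(k-1)$. We call $V$ a *storage function* for a QdF supply rate $s$ if

$$V(k)\ge0,\qquad \nabla V(k)\le s(k) \tag{2}$$

on $\mathfrak B$, at all times where the terms are defined. A *Lyapunov function* satisfies $V\ge0$ on $\mathfrak B$, and $\nabla V(k)<0$ whenever the $L+1$ samples involved are not all zero.

The QdF is *separable* if $V=\sum_iV^i$, where $V^i$ is a QdF of $w^i$ alone, with coefficient matrix $\Psi^i$. Only the sum must be nonnegative in (2). Separable storage functions describe what local dissipation inequalities can prove. Indeed, $\nabla V^i\le s^i$ and $\sum_is^i\le s$ on $\mathfrak B$ imply $\nabla V\le s$, and conversely one may take $s^i=\nabla V^i$.

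We call $\mathfrak B$ **$L$-separable** if every QdF with window $L$ agrees on $\mathfrak B$ with a separable QdF with window $L$. Let the columns of $\mathcal F$ be a basis of $\mathfrak B_{|L}$, and let $\mathcal F^i$ contain the rows belonging to $w^i$. Then $L$-separability means that

$$\mathcal S_L(\Psi^1,\dots,\Psi^N)=\sum_{i=1}^N\mathcal F^{i\top}\Psi^i\mathcal F^i \tag{3}$$

maps onto the symmetric matrices. This rank condition can be checked from any data matrix whose columns span $\mathfrak B_{|L}$.

**Proposition 2.** *If $\mathfrak B$ is $L$-separable, every supply rate that has a storage function with window at most $L$ has a separable one with window $L$. The converse holds if $\mathfrak B$ is controllable.*

*Proof:* The first claim is immediate. For the converse, take a positive semidefinite QdF $V_0$ with window $L$, and let $V$ be a separable storage function for $s=\nabla V_0$. Then $V_0-V$ is nondecreasing along trajectories. By controllability, every window occurs in a trajectory that is zero on an earlier window and on a later one. Hence $V_0=V$ on $\mathfrak B$. Such forms $V_0$ span all QdFs with window $L$. ∎

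### C. Problem Formulation

**Problem 1.** Given $N,q,\ell$ and $m$, find the windows $L$ for which

1. almost every network (1) is $L$-separable;
2. when $m=0$, almost every stable network has a separable Lyapunov function with window $L$.

**Example 1.** Take $N=100$, $q=2$ and $\ell=3$. For $m=0$, each subsystem contributes two equations of order three. The two lengths discussed in Section I are then $3$ and $300$.

## III. Separability of Finite-Length Behaviors

The network has about $(mL+n)^2/2$ independent quadratic forms on a window, and each subsystem supplies at most about $(qL)^2/2$. The next theorem shows that this count is essentially the only generic obstruction.

**Theorem 3.** *Let $N\ge4$ and $L\ge\ell$.*

*(i) If $mL+n\le\lfloor\sqrt N\rfloor\,qL$, then (1) is $L$-separable for almost every $R\in\mathcal R$.*

*(ii) If $(mL+n)(mL+n+1)>NqL(qL+1)$, then (1) is $L$-separable for no $R\in\mathcal R$.*

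*Consequently, for $m<q\lfloor\sqrt N\rfloor$, the least $L=L^*$ at which almost every network is $L$-separable satisfies*

$$\frac{n-\sqrt N/2}{q\sqrt N-m}<L^*\le\left\lceil\frac{n}{q\lfloor\sqrt N\rfloor-m}\right\rceil. \tag{4}$$

*Proof:* See Appendix A.

The window grows as $m$ approaches $q\sqrt N$. Beyond this value, even a fixed supply rate with a strict margin can defeat all windows. No genericity is needed for this.

**Theorem 4.** *Let $\mathfrak B$ be any LTI behavior with $\mathtt m(\mathfrak B)^2>\sum_i(\dim w^i)^2$. There are a positive semidefinite QdF $V_0$ with window two and an $\epsilon>0$ such that*

$$s(k)=\nabla V_0(k)+\epsilon\|w(k)\|^2$$

*has no separable storage function with any window. For (1), the hypothesis reads $m>q\sqrt N$.*

*Proof:* See Appendix B.

**Example 2 (Example 1 continued).** For $m=0$, $10$ and $15$, the bounds (4) give exactly $L^*=30$, $57$ and $111$. For $m\ge21$, Theorem 4 applies.

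**Remark 1.** Data measured under interconnection cover only part of each local behavior [1]. Here that restriction is helpful: with few free variables, the local signals share enough information to express every network-wide product. Manipulated variables count as free until the loop is closed.

## IV. Separable Lyapunov Functions

Now let $m=0$, so that $n=qN\ell$. Stability requires only one suitable QdF, so it might be provable with a much shorter window than separability. The following results show that it is not.

### A. General Autonomous Networks

**Theorem 5.** *Let $m=0$, $N\ge4$ and $L\ge\ell$.*

*(i) If $L\ge N\ell/\lfloor\sqrt N\rfloor$, almost every stable network (1) has a separable Lyapunov function with window $L$.*

*(ii) If $L+1/q\le N\ell/\lceil\sqrt N\rceil$, a nonempty open set of stable networks has none.*

*(iii) Suppose $\Psi^i\ge0$ is required for all $i$. Then almost every stable network has such a Lyapunov function if $L\ge N\ell$, and a nonempty open set of stable networks has none if $L<N\ell$.*

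*In particular, for a perfect square $N$, the threshold in (i) and (ii) is exactly $\ell\sqrt N$.*

*Proof:* See Appendix C.

**Example 3 (Example 1 continued).** Proving stability of almost every stable network takes exactly $30$ samples. With nonnegative local terms it takes exactly $300$. At the shorter window, each subsystem sees at most $60$ of the $600$ state dimensions.

### B. Scalar First-Order Subsystems

For $q=\ell=1$, the network is $\sigma w=Aw$ with $A\in\mathbb R^{N\times N}$. The window $L=1$ corresponds to diagonal stability. In this case both parts of Problem 1 have an exact answer for every $N$.

**Theorem 6.** *Let $N\ge2$ and $L\ge1$.*

*(i) If $N<L(L+1)$, then $\sigma w=Aw$ is $L$-separable for almost every $A$. Hence almost every Schur matrix has a separable Lyapunov function with window $L$.*

*(ii) If $N\ge L(L+1)$, no $A$ is $L$-separable, and a nonempty open set of Schur matrices has no separable Lyapunov function with window $L$.*

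*Proof:* See Appendix D.

Windows of $2$, $3$, $4$ and $10$ samples thus serve networks of up to $5$, $11$, $19$ and $109$ subsystems.

## V. Sparse Network Interconnections

We keep the model $\sigma w=Aw$. Given a directed graph $\mathcal G$ on the subsystems, allow $A_{ij}\ne0$ only if $i=j$ or $j\to i$ is an arc. Let $L(\mathcal G)$ be the least $L$ for which almost every allowed $A$ is $L$-separable. At this window, almost every allowed Schur matrix has a separable Lyapunov function.

**Theorem 7.**

*(i) Let $N=r^2$, and let $\mathcal G$ be the torus $\mathbb Z_r\times\mathbb Z_r$, with arcs from $(i+1,j)$ and $(i,j+1)$ to $(i,j)$. Then $\sqrt N\le L(\mathcal G)\le\frac32\sqrt N$.*

*(ii) Suppose the nodes are partitioned into clusters of at most $\tau$ nodes, each inducing a strongly connected subgraph. Suppose one arc, in either direction, can be selected between every two clusters so that no node receives more than $\delta$ selected arcs. Then $L(\mathcal G)\le(\delta+1)\tau+1$.*

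*(iii) Suppose deleting $t\ge1$ nodes splits the rest into two sets of at least $h\ge1$ nodes each, with no arc between them. Then $L(\mathcal G)\ge1+h/t$.*

*(iv) If $\mathcal G$ is a bidirectional chain and $L\le N/2$, a nonempty open set of allowed Schur matrices has no separable Lyapunov function with window $L$.*

*Proof:* See Appendix E.

**Example 4.** A bidirectional ring has $L(\mathcal G)>N/4$ by (iii). Now give each node one more incoming arc, from an independent, uniformly random node. Put $t=\lceil\sqrt{N\ln N}\rceil$ and cut the ring into segments of between $t$ and $2t$ nodes. One given segment receives no new arc from another with probability at most $(1-t/N)^t\le1/N$. There are at most $N/(2\ln N)$ pairs of segments. By (ii) with $\delta=1$, we have $L(\mathcal G)\le4t+1$ with probability at least $1-1/(2\ln N)$.

## VI. Conclusion

For generic autonomous networks (1), separable storage functions become exact at a window of about $\ell\sqrt N$, provided that the local terms may be indefinite. Free variables lengthen this window, and more than $q\sqrt N$ of them rule out exactness for general supply rates.

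Outside the scalar first-order case, our bounds leave a rounding gap when $N$ is not a square. The results also give no bound on the size of the coefficients $\Psi^i$, which matters for noisy data. These two questions, and the use of separability in controller synthesis, are left for future work.

## Appendix: Proof of Results

We repeatedly use the following fact. Suppose a matrix depends on real parameters through real polynomials. If it has full rank at one real or complex parameter value, then it has full rank on an open set of full measure.

A *realization* $\theta=(A,B,C,E)$ is a system $\sigma x=Ax+Bu$, $w=Cx+Eu$ with $n$ states, $m$ inputs and $qN$ outputs. Let $\mathcal F_L(\theta)$ map $z=\operatorname{col}(x(1),\hat u_L)$ to $\hat w_L$. We define $\mathcal S_L$ by (3) with this matrix, whatever its rank. Call $\theta$ *regular* if the square matrix $\mathcal F_\ell(\theta)$ is invertible.

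**Lemma 8.** *Almost every $\theta$ is regular. For regular $\theta$ there is an $R\in\mathcal R$ such that the columns of $\mathcal F_L(\theta)$ form a basis of $\mathfrak B_{|L}$ for all $L\ge\ell$. If $m=0$, every $R'$ near $R$ arises from a regular $\theta'$ near $\theta$.*

*Proof:* Using $m$ direct feedthroughs and $p$ shift registers of length $\ell$ gives one regular realization.

For regular $\theta$, sliding a window of length $\ell$ shows that $\mathcal F_L$ is injective. The left kernel of $\mathcal F_{\ell+1}$ thus has dimension $p$. Take a basis of it as the rows of $[R_0\ \cdots\ R_\ell]$. The matrix $R_\ell$ has full row rank, since otherwise a nonzero row would annihilate $\mathcal F_\ell$. The $mL+n$ columns of $\mathcal F_L$ lie in $\mathfrak B_{|L}$, so they form a basis.

For $m=0$, the block companion realization with state $\hat w_\ell$ depends continuously on $R$. Applying the fixed similarity $\mathcal F_\ell(\theta)$ proves the last claim. ∎

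Put $\rho=qL$. For fixed $(A,B)$, a *signal* is a linear function of $(x,u)$. For a $q$-vector of signals $y$, the window $\hat y=\hat y_L$ is a list of $\rho$ linear forms in $z$. Call $(y,y')$ a *staggered pair* if

$$y=\operatorname{col}(\alpha(\sigma)g,h_2,\dots,h_q),\qquad y'=\operatorname{col}(h_2,\dots,h_q,\beta(\sigma)g).$$

Here $g$ is a linear function of $x$, the $h_j$ are signals, and $\alpha,\beta$ are linearly independent polynomials of degree at most one.

**Lemma 9.** *For a staggered pair there is a list $\phi$ of $\rho+1$ linear forms, spanning the entries of $\hat y$ and $\hat y'$, such that for every $q$-vector of signals $f$,*

$$\hat f^\top\Psi\hat y+\hat f^\top\Psi'\hat y'=\hat f^\top Y\phi,$$

*where $(\Psi,\Psi')\mapsto Y$ is a linear bijection from $\mathbb S^\rho\times\mathbb S^\rho$ to $\mathbb R^{\rho\times(\rho+1)}$. If $\alpha=1$ and $\beta=\sigma$, then $\phi$ lists $g(1),\dots,g(L+1)$ and the windows of the $h_j$.*

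*Proof:* The polynomials $\alpha^{L-1-t}\beta^t$, $0\le t<L$, form a basis of the polynomials of degree less than $L$. Hence there is an invertible $T$, acting on windows, with

$$(T\hat y)_{tq+j}=\big[(\alpha^{L-1-t}\beta^t)(\sigma)y_j\big](1).$$

Entry $i$ of $T\hat y'$ equals entry $i+1$ of $T\hat y$ for $i<\rho$. We can therefore write $T\hat y=(\phi_1,\dots,\phi_\rho)^\top$ and $T\hat y'=(\phi_2,\dots,\phi_{\rho+1})^\top$. With $\Psi=T^\top XT$ and $\Psi'=T^\top X'T$, we obtain

$$Y=T^\top\big([X\ \ 0]+[0\ \ X']\big).$$

Identify $X$ with the symmetric polynomial $\sum X_{jk}\zeta^{j-1}\eta^{k-1}$, and likewise $X'$. Then $Y=0$ means $X+\eta X'=0$. Exchanging the variables gives $X+\zeta X'=0$, so $X=X'=0$. Both spaces have dimension $\rho(\rho+1)$. ∎

For a Schur matrix $A$ and a symmetric $D$, put $Z(A,D)=\sum_{k\ge0}A^kD(A^\top)^k$. Call $P$ a *Lyapunov matrix* if $P-A^\top PA>0$. For regular $\theta$ with $m=0$ and $A$ Schur, separable Lyapunov functions correspond to Lyapunov matrices in the range of $\mathcal S_L$.

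**Lemma 10.** *Let $m=0$, let $A$ be Schur, and let $Z(A,D)>0$. Then $\operatorname{tr}(PD)>0$ for every Lyapunov matrix $P$. If moreover $\mathcal S_L$ is injective and $D$ is orthogonal to its range, then for all nearby realizations the range of $\mathcal S_L$ contains no Lyapunov matrix.*

*Proof:* We have $\operatorname{tr}(PD)=\operatorname{tr}\big((P-A^\top PA)Z(A,D)\big)>0$. Injectivity persists under perturbation. The projection of $D$ onto the orthogonal complement of the range therefore varies continuously, and its $Z$ remains positive definite. ∎

### A. Proof of Theorem 3

Part (ii) compares the dimensions of the domain and target of $\mathcal S_L$. It shows that separability requires $mL+n<\sqrt N(qL+\frac12)$, which is the lower bound in (4). The upper bound follows from (i).

For (i), write $\mathfrak B_{|L}=\ker\mathcal T(R)$, where the matrix $\mathcal T(R)$ is linear in $R$, and order the samples by subsystem. Separability is surjectivity of

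$$(\Psi^1,\dots,\Psi^N,Y)\mapsto\operatorname{diag}(\Psi^i)+Y\mathcal T(R)+\mathcal T(R)^\top Y^\top .$$

So one separable $R$ suffices. By Lemma 8 and the openness of surjectivity, it is enough to find one realization, regular or not, with $\mathcal S_L$ onto.

Let $r=\lfloor\sqrt N\rfloor\ge2$. The hypothesis says $n\le(rq-m)L$. Hence $m<rq$ and $n\ge qN-m>m$. Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct entries, and $B=\operatorname{col}(I_m,0)$. Split the states into $rq-m$ groups of size at most $L$, possibly empty.

Consider the $m$ signals $u_j=(\sigma-\lambda_j)x_j$ and the $rq-m$ sums of the states in each group. Their windows determine $z$. Indeed, the inputs are read directly, and the initial states of each group then follow from a Vandermonde system. Arrange these signals into $q$-vectors $y_1,\dots,y_r$. Every signal has the form $\alpha(\sigma)g$, so each $y_b$ belongs to a staggered pair $(y_b,y_b')$.

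Assign to $r^2$ of the subsystems the outputs

$$y_a\quad(1\le a\le r),\qquad y_a+\epsilon y_b,\quad y_a+\epsilon y_b'\quad(1\le a<b\le r), \tag{5}$$

and assign zero to the others. For $\epsilon\ne0$, the range of $\mathcal S_L$ contains all forms $\hat y_a^\top\Psi\hat y_a$. Subtracting these and dividing by $\epsilon$, we see that it also contains

$$2\hat y_a^\top\Psi\hat y_b+\epsilon\,\hat y_b^\top\Psi\hat y_b,\qquad 2\hat y_a^\top\Psi'\hat y_b'+\epsilon\,\hat y_b'^\top\Psi'\hat y_b' .$$

At $\epsilon=0$, Lemma 9 shows that these three families span every product of two entries of $\hat y_1,\dots,\hat y_r$. Those products span all quadratic forms in $z$. The families therefore still span for small $\epsilon\ne0$. ∎

### B. Proof of Theorem 4

Let $R$ be a minimal kernel representation of $\mathfrak B$. The real spaces $K_\pm=\ker R(\pm1)$ have dimension at least $\mathtt m(\mathfrak B)$. For $a\in K_+$ and $b\in K_-$, the sequence $w(k)=a+(-1)^kb$ lies in $\mathfrak B$. On it, any QdF $W$ equals a constant plus $2(-1)^k\Gamma_W(a,b)$, where $\Gamma_W$ is bilinear. Thus $\nabla W(k)=4(-1)^k\Gamma_W(a,b)$.

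For a separable $V$ with any window, $\Gamma_V(a,b)=\sum_ia^{i\top}X^ib^i$ for some square matrices $X^i$. These bilinear forms constitute a subspace $\mathcal X$ of dimension at most $\sum_i(\dim w^i)^2<\mathtt m(\mathfrak B)^2$. Choose $Y$ such that $(a,b)\mapsto a^\top Yb$ is not in $\mathcal X$, and put

$$V_0(k)=\big\|w(k)+w(k-1)+Y\big(w(k)-w(k-1)\big)\big\|^2 .$$

Then $\Gamma_{V_0}(a,b)=4a^\top Yb$. Let $\epsilon>0$ be smaller than the operator-norm distance from $\Gamma_{V_0}$ to $\mathcal X$.

Suppose a separable $V$ satisfies $\nabla V\le s$. Using both parities of $k$ gives

$$4\,|\Gamma_{V_0}(a,b)-\Gamma_V(a,b)|\le\epsilon(\|a\|+\|b\|)^2 .$$

For unit vectors $a,b$, this contradicts the choice of $\epsilon$. ∎

### C. Proof of Theorem 5

Part (i) follows from Theorem 3(i), since every Schur matrix has a Lyapunov matrix.

For the other parts, let $J$ be the shift register $\sigma x_j=x_{j+1}$ for $j<n$, $\sigma x_n=0$. Then $Z(J,e_ne_n^\top)=I$. Successive values of the signal $x_j$ are the coordinates $j,j+1,\dots$ of $x(1)$.

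*(ii)* Let $r=\lceil\sqrt N\rceil$. The hypothesis is $\rho+(r-1)(\rho+1)\le n-1$. Using coordinates of $x$ as signals, choose $y_1$ and staggered pairs $(y_b,y_b')$, $2\le b\le r$, with $\alpha=1$ and $\beta=\sigma$. By the inequality, we can place them so that the lists $\hat y_1,\phi^2,\dots,\phi^r$ consist of distinct coordinates of $x(1)$, none of them the last. Assign to the subsystems any $N$ of the outputs (5), with $\epsilon=1$.

The map $\mathcal S_L$ is injective. To see this, suppose a sum of local forms vanishes. For $a<b$, its terms that mix list $a$ with list $b$ are $2\hat y_a^\top Y\phi^b$, with $Y$ as in Lemma 9. Hence $Y=0$, and the corresponding local matrices vanish. The remaining forms $\hat y_a^\top\Psi\hat y_a$ involve disjoint coordinates, so they vanish too.

The matrix $D=e_ne_n^\top$ is orthogonal to the range of $\mathcal S_L$. Lemmas 10 and 8 now give the required open set.

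*(iii)* Let $L\ge N\ell$. The $q$ outputs $x_1,x_{1+N\ell},\dots,x_{1+(q-1)N\ell}$ of $J$ determine $x(1)$ from one window. By perturbation and Lemma 8, there is an $R$ for which $\hat w^1_L$ determines $\hat w_L$. This is a full-rank condition on $\mathcal T(R)$ stacked with a selection matrix, so it holds for almost every $R$. Any Lyapunov function is then a positive semidefinite form in $\hat w^1_L$.

Let $L<N\ell$, so that $\rho\le n-1$. Give every subsystem the same output $y_1$, whose window consists of distinct coordinates other than the last. For $D=e_ne_n^\top-\epsilon I$ with $\epsilon>0$ small,

$$Z(J,D)>0,\qquad \mathcal F^iD\mathcal F^{i\top}<0\quad\text{for all }i.$$

Both conditions persist for nearby realizations. The second gives $\operatorname{tr}(PD)\le0$ whenever $P=\mathcal S_L(\Psi^1,\dots,\Psi^N)$ with all $\Psi^i\ge0$. Lemmas 10 and 8 finish the proof. ∎

### D. Proof of Theorem 6

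Write $A=C\Lambda C^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_a)$, and let $c^i$ be the rows of $C$. Index subsystems and modes by $\mathbb Z_N$. Identify $\Psi^i$ with a symmetric polynomial $\psi^i(\zeta,\eta)$ of degree less than $L$ in each variable. These polynomials form a space $\mathcal P$ of dimension $\mu=L(L+1)/2$. In modal coordinates,

$$(\mathcal S_L\psi)_{ab}=\sum_ic^i_ac^i_b\,\psi^i(\lambda_a,\lambda_b). \tag{6}$$

*Step 1: a complex example.* Take $c^i_a=\omega^{ia}$, where $\omega$ is a primitive $N$th root of unity. The change of variables $\tilde\psi_\gamma=\sum_i\omega^{i\gamma}\psi^i$ is invertible. It turns (6) into the direct sum, over $\gamma\in\mathbb Z_N$, of the evaluation maps

$$\tilde\psi_\gamma\mapsto\big(\tilde\psi_\gamma(\lambda_a,\lambda_b)\big)_{\{a,b\}:\,a+b=\gamma}. \tag{7}$$

The unordered pairs in one class $\gamma$ are disjoint, and at most two of them have $a=b$. Each class has between $\lceil N/2\rceil$ and $\lfloor N/2\rfloor+1$ pairs. The class $\gamma=0$ has $\lfloor N/2\rfloor+1$.

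For generic $\lambda$, any set of at most $\mu$ evaluations in a class is independent. To see this, list the pairs with $a=b$ first. If there are two, then $\mu>1$, and the polynomials $1$ and $\zeta+\eta$ separate them. Each further pair has two new coordinates. It can thus be placed off the zero set of a nonzero polynomial that vanishes at the previous pairs. Fix such $\lambda_a$, distinct and in $(-1,1)$.

If $N<2\mu$, every map (7) is onto, which proves (i). From now on let $N\ge2\mu$. Then $N\mu<N(N+1)/2$, so no $A$ is $L$-separable. Also, every map (7) is injective, so $\mathcal S_L$ is injective at the complex example.

It remains to find a *real* example to which Lemma 10 applies. The case $N=2$, $L=1$ is covered by Theorem 7(iv), whose proof is independent of this one. In all other cases $N>2L$.

*Step 2: a manifold of obstructions.* For complex symmetric $D$ and $c\in\mathbb C^N$, consider the $\mu$ equations

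$$\sum_{a,b}D_{ab}c_ac_b\,\psi(\lambda_a,\lambda_b)=0\qquad(\psi\in\mathcal P). \tag{8}$$

Call $(D,c)$ *good* if (8) holds and its Jacobian with respect to $c$ has rank $\mu$. The rank condition says that no nonzero complex $\psi$ satisfies $\sum_bD_{ab}c_b\psi(\lambda_a,\lambda_b)=0$ for all $a$. Let $\mathcal M$ be the set of tuples $(D,c^0,\dots,c^{N-1})$ with every $(D,c^i)$ good. By the implicit function theorem, $\mathcal M$ is a complex manifold. At each of its points, $D$ annihilates the range of $\mathcal S_L$.

The class $\gamma=0$ has more than $\mu$ pairs, so its evaluations satisfy a nontrivial relation. Write this relation as a symmetric matrix $D^0$ supported on $a+b=0$. Its support contains more than $\mu$ pairs, since any $\mu$ evaluations are independent. It follows that $(D^0,c)$ is good whenever $c_ac_{-a}=1$ for all $a$. In particular, $D^0$ and the rows from Step 1 give a point $\pi_0\in\mathcal M$.

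The set $\{c:c_ac_{-a}=1\text{ for all }a\}$ is connected once the coordinates with $a=-a$ are fixed. For the rows of Step 1, these coordinates are $c^i_0=1$ and, for even $N$, $c^i_{N/2}=(-1)^i$. Hence $\pi_0$ is connected within $\mathcal M$ to $(D^0,c^0,c^1,c^0,c^1,\dots)$.

*Step 3: reaching a real point.* We use the following form of the identity theorem. Suppose a connected complex manifold is defined near a real point by real polynomial equations with surjective Jacobian. Then a holomorphic function that vanishes at all nearby real points vanishes identically. Indeed, the implicit function theorem gives a chart in which those points form an open subset of a full-dimensional real coordinate space.

Let $\mathcal Y$ be the set of triples $(D,c,c')$ for which the $2\mu$ equations (8) for $c$ and $c'$ hold and are linearly independent as equations in $D$. This is a vector bundle over the complement of a proper algebraic subset of $\mathbb C^{2N}$, so it is connected. It contains $(D^0,c^0,c^1)$, because $\mathcal S_L$ is injective at $\pi_0$. The triples with both pairs good form the complement of a proper analytic subset of $\mathcal Y$, which is also connected.

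Now take

$$c_a=1,\qquad c'_a=\lambda_a^L,\qquad D=vv^\top,\qquad v_a=\prod_{b\ne a}(\lambda_a-\lambda_b)^{-1}.$$

Lagrange interpolation gives $\sum_av_a\lambda_a^t=0$ for $0\le t\le N-2$. Since $2L-1\le N-2$, both sets of equations (8) hold. They are independent: a polynomial $\psi+\zeta^L\eta^L\psi'$ has degree less than $N$ in each variable, so it vanishes at all $(\lambda_a,\lambda_b)$ only if $\psi=\psi'=0$. This triple is therefore a real point of $\mathcal Y$. Moreover $Z(\Lambda,D)>0$, since $(\Lambda,v)$ is controllable.

Apply the identity theorem to a product of two Jacobian minors that is nonzero at $(D^0,c^0,c^1)$. It yields a nearby real triple with both pairs good and $Z(\Lambda,D)>0$. Through the map $(D,c,c')\mapsto(D,c,c',c,c',\dots)$, the component of $\mathcal M$ containing $\pi_0$ thus has a real point with $Z(\Lambda,D)>0$.

Apply the identity theorem on that component to the product of $\det C$ and a maximal minor of $\mathcal S_L$ that is nonzero at $\pi_0$. We obtain a real point at which $C$ is invertible, $\mathcal S_L$ is injective, $D$ is orthogonal to its range, and $Z(\Lambda,D)>0$. By Lemma 10, no matrix near $C\Lambda C^{-1}$ has a separable Lyapunov function with window $L$. ∎

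### E. Proof of Theorem 7

For each upper bound, one allowed $L$-separable matrix suffices.

*(i)* The lower bound follows from Theorem 6(ii). For the upper bound, take $(Aw)_{(i,j)}=w_{(i+1,j)}+\epsilon w_{(i,j+1)}$. Its eigenvectors are $(x^iy^j)_{i,j}$, with eigenvalues $x+\epsilon y$, where $x,y$ are $r$th roots of unity. The Fourier transform on $\mathbb Z_r^2$ splits (6) into evaluation maps, as in (7). The class labeled by roots of unity $(\gamma_1,\gamma_2)$ consists of the ordered points

$$(\zeta,\eta)=\big(x+\epsilon y,\ \gamma_1/x+\epsilon\gamma_2/y\big).$$

The polynomial $F_x=(\zeta-x)(\eta-\gamma_1/x)-\epsilon^2\gamma_2$ vanishes at the points with first index $x$. For small $\epsilon\ne0$ it vanishes at no other point of the class, as its value at $\epsilon=0$ shows.

On the points with first index $x_0$, the quantities $y$ and $1/y$ are affine in $\zeta$ and $\eta$, respectively. Every function of $y$ is a combination of the $y^j$ with $|j|\le\lfloor r/2\rfloor$. Multiplying such combinations by $\prod_{x\ne x_0}F_x$ and summing over $x_0$, we can interpolate arbitrary values with degree at most $r-1+\lfloor r/2\rfloor$ in each variable. The point set is invariant under exchanging $\zeta$ and $\eta$, so symmetric values have a symmetric interpolant. Hence $L=r+\lfloor r/2\rfloor$ suffices.

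*(ii)* A generic allowed matrix on a strongly connected cluster is observable from each node. For a given node, use unit weights on a spanning tree directed toward it, and distinct diagonal entries. Every eigenvector is then nonzero at that node.

Choose such matrices $A_a$ for the clusters, with disjoint spectra. Let $\chi_a$ be the characteristic polynomial of $A_a$ and $\tau_a\le\tau$ its degree. Put $A=A_0+\epsilon H$, where $A_0=\operatorname{diag}(A_a)$ and $H$ has ones at the selected arcs. Let $L=(\delta+1)\tau+1$.

The span of the window of a node $i$ in cluster $a$ contains the rows

$$e_i^\top A^k\quad(0\le k<\tau_a),\qquad \epsilon^{-1}e_i^\top\chi_a(A)A^k\quad(0\le k\le\delta\tau). \tag{9}$$

These are polynomial in $\epsilon$, by the Cayley–Hamilton theorem. It suffices to show that their pairwise products, taken within each node, span all quadratic forms at $\epsilon=0$.

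At $\epsilon=0$, the first family spans the space $\mathcal E_a$ of rows supported on cluster $a$. Let $S_a$ select the coordinates of that cluster, and put $G_a=\lim_{\epsilon\to0}\epsilon^{-1}S_a\chi_a(A)$. The second families of its nodes together span the row space $\mathcal W_a$ of the matrices $G_aA_0^k$, $k\le\delta\tau$. Multiply $S_aA=A_aS_a+\epsilon S_aH$ on the right by $\epsilon^{-1}\chi_a(A)$ and let $\epsilon\to0$. This gives

$$G_aA_0-A_aG_a=S_aH\chi_a(A_0).$$

Thus $\mathcal W_a$ contains $e_i^\top H\chi_a(A_0)A_0^k$ for $k<\delta\tau$ and every $i$ in cluster $a$.

The row $e_i^\top H$ is a sum of at most $\delta$ unit rows from distinct clusters $b\ne a$. It is cyclic for $A_0$ on the sum of their spaces $\mathcal E_b$, and $\chi_a(A_0)$ is invertible there. Hence $\mathcal W_a\supset\mathcal E_b$ whenever a selected arc enters cluster $a$ from cluster $b$. The products of the rows (9) therefore span $\mathcal E_a\cdot\mathcal E_a$ and $\mathcal E_a\cdot\mathcal E_b$ for all $a,b$.

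*(iii)* Suppose $h>t(L-1)$. There is a nonzero initial state $v$, supported on the first set, for which the deleted nodes are zero at times $2,\dots,L$. Its trajectory stays in the first set throughout the window. Choose $v'$ likewise for the second set. Every $P$ in the range of $\mathcal S_L$ satisfies $v^\top Pv'=0$, so $\mathcal S_L$ is not onto.

*(iv)* For $L\le N/2$, no local window depends on both $w^1(1)$ and $w^N(1)$. Hence $P_{1N}=0$ throughout the range of $\mathcal S_L$, for every tridiagonal $A$. By Lemma 10, it suffices to find a tridiagonal Schur matrix with $Z(A,e_1e_N^\top+e_Ne_1^\top)>0$, which is an open condition.

Take the $N\times N$ shift $J$ and $v=e_N$. For $v'$ near $v$ we have $Z(J,vv'^\top+v'v^\top)>0$. Let $K_t=\operatorname{span}(v,\dots,J^{t-1}v)$, and define $K'_t$ from $v'$ in the same way. The condition $K_t\oplus K'_{N-t}=\mathbb R^N$ holds for $v'=J^tv$. For generic $v'$ it therefore holds for all $t$ at once.

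For such $v'$ near $v$, choose nonzero $f_t\in K_t\cap K'_{N+1-t}$, with $f_1=v$ and $f_N=v'$. The first $t$ of these vectors span $K_t$, and the last $t$ span $K'_t$. Since $JK_t\subset K_{t+1}$ and $JK'_t\subset K'_{t+1}$, the matrix of $J$ in this basis is tridiagonal. It has the required property. ∎
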